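\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\probname}[1]{\textnormal{\textsc{#1}}}
\newcommand{\gm}{\probname{Gerrymandering}}
\newcommand{\ogm}{\probname{Ordered Gerrymandering}}
\newcommand{\mcc}{\probname{Multicolored Clique}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\capa}{cap}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Minor-Closed Dichotomy for Unit Weight Gerrymandering with a Tie-Breaking Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\gm{} asks for a partition of a graph of voters into $k$ connected districts so that a preferred candidate wins more districts than any rival.
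Fraser, Lavallee, and Sullivan (SAGT 2023) found two shapes of tree that make the problem hard with respect to $k$: trees of depth two and subdivided stars.
We ask which other shapes do so, and we give a complete answer for unit weights when ties are broken by an order on the candidates that is part of the input.
There are ten explicit families of graphs such that the problem is W[1]-hard on every minor-closed class containing one of the families, and has a randomized FPT algorithm on every other minor-closed class.
Two of the families are the known trees, and the other eight contain cycles.
For classes of forests the two known shapes are therefore the only obstructions, and there the algorithm is deterministic.
It is also deterministic on graphs with a vertex cover of fixed size, although the weighted problem is NP-hard on $K_{2,n}$ with two districts.
\end{abstract}

\section{Introduction}
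When an election is counted district by district, whoever draws the districts may be able to choose the outcome.
Cohen-Zemach et al.~\cite{cohen} and Ito et al.~\cite{ito} modeled this on a graph whose vertices are weighted voters and whose connected subgraphs are the permissible districts.
In the problem \gm{} of Ito et al., the goal is to draw $k$ districts so that a preferred candidate wins more of them than anyone else.

In 2019, Ito et al.\ showed that the problem is NP-hard on $K_{2,n}$ with two districts and large weights, and polynomial on stars~\cite{ito}.
Attention then turned to trees.
Bentert et al.\ proved NP-hardness on unit weight paths and gave a polynomial algorithm for trees of diameter three~\cite{bentert}.
Gupta et al.\ showed that, given a tie-breaking rule, the problem on paths is fixed parameter tractable (FPT) with respect to $k$~\cite{gupta}.
Dippel et al.\ handle bounded treewidth for a related objective, with polynomial weights and a constant number of candidates~\cite{dippel}.

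The closest work is that of Fraser, Lavallee, and Sullivan~\cite{fls}.
They extended the algorithm for paths to trees with a fixed number of leaves.
They also proved W[2]-hardness with respect to $k$, with unit weights, on trees of depth two and on subdivided stars.
This suggests a question: \emph{are these two shapes the only sources of hardness?}
The question is not confined to trees.
The hardness of $K_{2,n}$, which was the reason for restricting to trees, depends on large weights.

We answer the question for all minor-closed classes, with unit weights, any number of candidates, and ties broken by a given order on the candidates.
Among forests the answer is yes.
Among all graphs, eight more families complete the list.
A class containing one of the ten families is W[1]-hard, and every other minor-closed class has a randomized FPT algorithm (Theorem~\ref{thm:main}).
The tractable classes include caterpillars, graphs with a vertex cover of fixed size, and graphs excluding a fixed star as a minor.
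In our setting, this extends the FPT results of~\cite{gupta,fls} as far as minor-closed classes allow, unless W[1] has randomized FPT algorithms.
Those earlier algorithms also allow weights and general tie-breaking rules, which ours does not.

The boundary is delicate.
Join two hubs by many paths with two inner vertices each, and the problem is tractable through non-bipartite matching.
With three inner vertices it is NP-hard for $k=2$.
Glue two of the tractable graphs at a hub, and it is W[1]-hard.

The treatment of ties needs care.
The algorithms of~\cite{gupta,fls} break ties, whereas the lower bounds of~\cite{fls} credit a tied district to every tied rival.
The reduction for subdivided stars in~\cite{fls} relies on a tie among unboundedly many candidates, so we give a new one.
It shows that the exponent of their algorithm must depend on the number of leaves in the algorithm's own model, unless FPT $=$ W[1].

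\section{Preliminaries}
Graphs are finite and simple.
Each vertex $v$ casts one vote, for a candidate $\chi(v)\in C$, and we often call the vertex itself a \emph{vote}.

\begin{definition}
A \textbf{district-partition} of $G$ is a partition of $V(G)$ into nonempty connected sets, called \textbf{districts}.
Given a linear order $\succ$ on $C$, the \textbf{winner} of a district is the first candidate in this order among those with the most votes in the district.
\end{definition}

We use the following name for \probname{Unit Weight Gerrymandering} with a tie-breaking order.

\medskip\noindent
\fbox{\parbox{0.97\linewidth}{\ogm{}\\[2pt]
\textbf{Input:} A graph $G$, candidates $C$ with a linear order $\succ$, a function $\chi:V(G)\to C$, a preferred candidate $p$, and an integer $k\geq 1$.\\[2pt]
\textbf{Problem:} Does $G$ have a district-partition with exactly $k$ districts in which $p$ wins more districts than each other candidate?}}
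\medskip

Such a partition is \emph{satisfying}.
The parameter is $k$ unless stated otherwise.
A \emph{randomized FPT algorithm} runs in time $f(k)\cdot|I|^{O(1)}$ on an instance $I$, rejects every NO-instance, and accepts every YES-instance with probability at least $1/2$.

\begin{definition}\label{def:obs}
A \textbf{gadget} is a path with two marked vertices, its \emph{entry} and \emph{exit}, which may coincide.
A \textbf{bundle} of order $\tau$ consists of two \emph{hubs} and $\tau$ copies of one gadget, with every entry adjacent to the first hub and every exit adjacent to the second.
The \textbf{obstructions} of order $\tau$ are the following graphs (see Figure~\ref{fig:obs}).
\begin{enumerate}
\item The \emph{tree of depth two} whose root has $\tau$ children, each with $\tau$ children.
\item The \emph{subdivided star} with $\tau$ branches of $\tau$ vertices each.
\item The \emph{necklace}: a sequence of $\tau+1$ hubs in which every two consecutive hubs have $\tau$ common neighbors of degree two.
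\item The \emph{thick bundles}: bundles of a three-vertex gadget. There are four, since the marks can be at both ends, at the same end, both in the middle, or at an end and the middle.
\item The \emph{double bundles}: two bundles of order $\tau$ of two-vertex gadgets, sharing exactly one hub. There are two such gadgets, and hence three double bundles.
\end{enumerate}
Letting $\tau$ vary gives ten \textbf{obstruction families}.
\end{definition}

\begin{figure}[t]
\centering
\begin{tikzpicture}[hub/.style={circle,fill,inner sep=2.2pt},
 vtx/.style={circle,draw,fill=white,inner sep=1.3pt}]
\foreach \y in {-0.6,0,0.6}{
 \foreach \x in {0,1,2}{\draw (\x,0)--(\x+0.5,\y) node[vtx]{}--(\x+1,0);}
 \draw (4.2,0)--(4.9,\y) node[vtx]{}--(5.4,\y) node[vtx]{}--(5.9,\y) node[vtx]{}--(6.6,0);
 \draw (7.8,0)--(8.4,\y) node[vtx]{}--(9,\y) node[vtx]{}--(9.6,0);
 \draw (10.5,\y)--(10.5,\y+0.28) node[vtx]{};
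 \draw (9.6,0)--(10.5,\y) node[vtx]{}--(11.4,0);
}
\foreach \x in {0,1,2,3,4.2,6.6,7.8,9.6,11.4}{\node[hub] at (\x,0){};}
\end{tikzpicture}
\caption{The necklace, a thick bundle, and a double bundle of order 3. Hubs are black. The double bundle uses both two-vertex gadgets.}
\label{fig:obs}
\end{figure}

\begin{theorem}\label{thm:main}
Let $\G$ be a minor-closed class of graphs.
If $\G$ contains every member of some obstruction family, then \ogm{} on $\G$ is W[1]-hard.
Otherwise it has a randomized FPT algorithm, whose polynomial factor depends on $\G$.
\end{theorem}

We use the W[2]-hardness of \probname{Set Cover} and the W[1]-hardness of \probname{Clique} and \mcc{}, all with respect to the solution size $t$~\cite{cygan}.
In \mcc{}, the vertices are divided into classes $V_1,\dots,V_t$ of size $n$, with $t\geq3$, and the clique must meet every class.
We write $[P]$ for $1$ if the statement $P$ holds and $0$ otherwise.

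\section{Hardness in Trees}
We begin with the two acyclic families.
For depth two, the reduction of~\cite[Section~3]{fls} needs no change, and we only check that it survives tie-breaking.

\begin{theorem}[Fraser et al.~\cite{fls}]\label{thm:depth}
\ogm{} is W[2]-hard in trees of depth two.
\end{theorem}

\begin{proof}
Take an instance of \probname{Set Cover} with at least $t$ sets.
After adding singleton sets, every element lies in exactly $d\geq3$ sets.
The root votes for $p$.
It has $d$ \emph{weight branches}, each consisting of a vote for $p$ followed by a leaf voting for $q$.
For each set, the root has a child voting for a private candidate.
This child has one leaf for the same candidate and one leaf for each element of the set, where elements are also candidates.
Let $k=t+3$ and put $p$ last in the order.

Given a cover of size $t$, detach its $t$ subtrees and split one weight branch into two singletons.
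Then $p$ has $d$ votes in the root district and all others have fewer.
So $p$ wins twice and nobody else does.

Conversely, a district won by $p$ that avoids the root is a singleton on a weight branch, and it leaves a district for $q$.
In a satisfying partition, $p$ therefore wins the root district and at least one such singleton.
It has at most $d$ votes in the root district, so every element has a vote in one of the other $t$ districts.
The sets whose subtrees contain these districts form a cover.
\end{proof}

For subdivided stars, we first restate \mcc{} in a standard numerical form.
Number each class from $1$ to $n$.
Make a list for each class, with one vector per vertex, and a list for each unordered pair of classes, with one vector per edge.
Let $L$ be the number of lists, which we may assume are nonempty.
Each ordered pair $(i,i')$ of distinct classes has two coordinates.
In these, a vertex $x\in V_i$ has entries $(x,n-x)$, an edge from $x'\in V_i$ to $V_{i'}$ has entries $(n-x',x')$, and all other vectors are zero.
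A clique exists if and only if we can pick one vector from each list so that the sum is at most $n$ in each of the $r=2t(t-1)$ coordinates.

\begin{definition}\label{def:star}
The candidates, in order, are $q$, $z_1,\dots,z_r$, $b_1,\dots,b_L$, $p$, $y_1,\dots,y_r$, and $k=|C|+1$.
The root votes for $q$ and has the following branches, read away from the root.
\begin{itemize}
\item Two branches consist of a single vote for $p$.
\item For each $j\leq r$, one branch consists of a vote for $y_j$ and then a vote for $z_j$.
\item The $i$-th list $a^1,\dots,a^m$ has a \emph{selection branch} with $m$ blocks. Put $a^0=(n,\dots,n)$. Block $x$ has $n+a^x_j-a^{x-1}_j$ votes for each $z_j$, and then $n$ votes for $q$. The branch ends with a run of votes for $b_i$ that is longer than all its blocks together.
\item The \emph{offset branch} has $H$ votes for $q$ and then $H+1+(L-1)n$ votes for each $z_j$. Here $H$ is the total size of the other branches.
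\end{itemize}
\end{definition}

As in~\cite{fls}, the place where the root district ends on a branch encodes a choice.
As in~\cite{bentert}, the value of $k$ dictates how often each candidate wins.

\begin{observation}\label{obs:star}
In a satisfying partition, the root district contains the offset branch and is won by $q$.
\end{observation}

\begin{proof}
Since $p$ has two votes and $k=|C|+1$, candidate $p$ wins twice and everyone else wins exactly once.
The only district that $y_j$ can win is a singleton, so $z_j$ wins the leaf behind it and nothing else.
Thus at most one district lies inside the offset branch, and it would be a suffix won by $q$.
But $q$ wins no suffix.
Hence the root district has more than $H$ votes for $q$, which rules out $p$, the $b_i$ and the $y_j$ as its winner.
\end{proof}

\begin{theorem}\label{thm:star}
\ogm{} is W[1]-hard in subdivided stars with $\ell$ leaves, even with respect to $k+\ell+|C|$.
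\end{theorem}

\begin{proof}
On the first $x$ blocks of a selection branch, the margin of $z_j$ over $q$ is $a_j^x-n$.
On the root and the offset branch together, it is $(L-1)n$.

Given a valid choice of vectors, end the root district after the chosen block on each selection branch, and include the offset branch.
Every margin is at most zero, so $q$ wins this district.
The rest of the $i$-th selection branch is won by $b_i$.
Making all remaining vertices singletons gives a satisfying partition.

Conversely, consider any prefix of a selection branch.
Its vector of margins is coordinatewise at least $a^x-a^0$ for some $x\geq 1$.
Indeed, take the last block $x$ from which the prefix has a vote for $q$, or $x=1$ if there is none.
By Observation~\ref{obs:star}, the vectors obtained in this way from the root district have sum at most $n$ in each coordinate.
Finally, $k$, $\ell$ and $|C|$ are $O(t^2)$.
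\end{proof}

\section{W[1]-Hardness in Necklaces}
Two neighboring districts in a necklace can trade the vertices between their hubs.
A sequence of trades carries information between distant districts, and we use this to compare every pair of district boundaries.

\begin{definition}\label{def:neck}
Take an instance of \probname{Clique} with vertices $0,\dots,n$ and $t\geq2$.
Let $h=t+1$, $k=h+2h(h-1)$ and $\sigma=4(n+hk+1)$.
Start with a path of hubs $1,\dots,h\sigma+n$, all voting for $p$, and put $p$ first in the order.
Add the following candidates.
\begin{itemize}
\item Each hub has a private \emph{blocker}, with $\sigma$ leaves at that hub.
\item For $1\leq j\leq 2h$, candidate $z_j$ has one leaf at every hub and $h-1$ more at hub $(2j-1)\sigma/4$, which is the $j$-th \emph{marker}.
\item For all $1\leq i<j\leq t$ and all $a,b$ that are equal or nonadjacent, there is a \emph{checker} $c_{ijab}$. Give it one leaf at every hub, and then make three changes. Move its leaf at $i\sigma+a$ to the next hub. Move its leaf at $j\sigma+b+1$ to the previous hub. Finally, delete its leaves at the hubs from $\alpha=i\sigma+\sigma/2$ to $\beta=j\sigma-\sigma/2$, and give it one vertex of degree two between every two consecutive hubs in that range.
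\end{itemize}
\end{definition}

This graph is a minor of a large necklace, since a spare vertex of degree two can be turned into a leaf or into an edge between hubs.
The hubs of any district are consecutive, and a district without hubs is a singleton.

\begin{observation}\label{obs:neck}
A satisfying partition consists of $h$ districts won by $p$ and $2h(h-1)$ singletons voting for the $z_j$.
The $i$-th district won by $p$ ends at hub $i\sigma+x_i$, where $0\leq x_1\leq\dots\leq x_h=n$.
\end{observation}

\begin{proof}
At most $k$ leaves are singletons, so the blockers force every district won by $p$ to have at least $\sigma-k$ hubs.
Such a district contains a marker.
If it contains the $j$-th marker, then at least $h-1$ leaves of $z_j$ are singletons.
Hence $p$ must win at least $h$ districts.

Take $h$ of them, from left to right.
By their sizes, the $i$-th starts no later than hub $(i-1)\sigma+n+hk+1$ and ends no earlier than hub $i\sigma-hk$.
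So it contains markers $2i-1$ and $2i$.
Every $z_j$ therefore has $h-1$ singletons, and all $k$ districts are accounted for.
No blocker loses a leaf, so each of the $h$ districts has at least $\sigma$ hubs.
\end{proof}

\begin{theorem}\label{thm:neck}
\ogm{} is W[1]-hard in minors of necklaces.
\end{theorem}

\begin{proof}
Let $x_1<\dots<x_t$ be a clique.
Cut the path of hubs after each hub $i\sigma+x_i$, and detach the extra leaves at the markers.
In each of the $h$ large districts, $p$ has at least as many votes as every blocker and every $z_j$.

Consider a checker $c_{ijab}$.
Its moved leaves give it one extra vote in district $i+1$ if $x_i=a$, and one in district $j$ if $x_j=b$.
At most one of these happens.
Sending all its vertices of degree two to the right leaves it one vote short at hub $\alpha$, in district $i+1$.
Sending them to the left leaves it one short at hub $\beta$, in district $j$.
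One of the two choices cancels the extra vote.
Thus $p$ wins $h$ districts and each $z_j$ wins $h-1$.

Conversely, take a satisfying partition and the numbers $x_i$ of Observation~\ref{obs:neck}.
In districts $i+1,\dots,j$ together, the margin of $c_{ijab}$ over $p$ is $[x_i=a]+[x_j=b]-1$.
Since $p$ wins all these districts, the margin is not positive.
So $x_i$ and $x_j$ are distinct and adjacent for all $i<j\leq t$.
\end{proof}

\section{Hardness in Bundles}
Spare gadget copies can be turned into leaves or pendant two-vertex paths at a hub, so we may use both when we construct minors of bundles.

\begin{theorem}\label{thm:thick}
For each of the four families of thick bundles, \ogm{} is NP-hard in its minors, even for $k=2$.
\end{theorem}

\begin{proof}
We reduce from \probname{3-Dimensional Matching}~\cite{karp}, with three disjoint sets of $n$ elements and $m$ triples.
Suppose element $e$ lies in $d_e\geq1$ triples.
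The candidates are the elements and $p$, who is first in the order.
The hubs $u$ and $v$ vote for $p$, and each has $m-1$ leaves for $p$.
Each triple has a gadget copy whose vertices vote for its elements, with the first coordinate on the entry, next to $u$.
Element $e$ also has $m-1$ leaves at $u$ and $m-d_e+1$ leaves at $v$.
Every candidate has $2m$ votes in total.

Given a perfect matching, put its copies with $u$ and all others with $v$.
Everyone has $m$ votes in both districts, so $p$ wins both.

Conversely, $p$ must win both districts, so every element has exactly as many votes as $p$ in each.
No district without a hub has this property, so the hubs are separated.
The district of $u$ then contains exactly one gadget vertex of each element.
These are $3n$ vertices, of which $n$ are entries.
The district meets a copy only if it contains its entry, so it contains $n$ whole copies.
They form a perfect matching.
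\end{proof}

Now fix a family of double bundles, with outer hubs $u,v$ and shared hub $z$.
Both two-vertex gadgets are symmetric.
In a copy placed \emph{from} a hub $h$ \emph{to} a hub $h'$, we call the neighbor of $h$ the \emph{first} vertex and the other one the \emph{second}.
Let $h_0,h_1,h_2,\dots$ be the periodic sequence $v,z,u,z,v,z,u,z,\dots$.
A \emph{track} for candidates $(c_0,\dots,c_L)$ consists of $L$ copies.
Copy $r$ goes from $h_{r-1}$ to $h_r$, its first vertex votes for $c_{r-1}$, and its second votes for $c_r$.

\begin{definition}\label{def:double}
Take an instance of \mcc{}.
A \emph{chain} is an ordered pair $\gamma=(i,j)$ of distinct classes, so there are $M=t(t-1)$ chains.
For each $i$, order the chains $(i,j)$ cyclically, and let $\gamma^+$ follow $\gamma$.
For each chain $\gamma=(i,j)$ and each $x\in V_i$, add two tracks,
\[
(A,c_1,\dots,c_{11})\qquad\text{and}\qquad(B,e_1,e_2,e_3,c_{11}).
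\]
The candidates $A$ and $B$ depend only on $\gamma$, while the $c_r$ and $e_r$ depend on $(\gamma,x)$.
Attach the following two-vertex paths to $v$.
\begin{itemize}
\item For each $(\gamma,x)$, a \emph{vertex pendant} votes for $c_7(\gamma,x)$ and $c_{11}(\gamma^+,x)$.
\item For each edge $xy$ with $x\in V_i$, $y\in V_j$ and $i\ne j$, an \emph{edge pendant} votes for $c_3((i,j),x)$ and $c_3((j,i),y)$.
\end{itemize}
Let $\sigma$ be $n$ plus the number of pendants.
Add leaves at $v$ until the number of votes on leaves and pendants is $\sigma$ for each $c_3,c_7,c_{11}$, is $\sigma-n+1$ for each $A,B$, and is $\sigma-1$ for every other track candidate.

The three hubs vote for $p$.
Attach to $v$ a further $\sigma-1$ weight branches, each a vote for $p$ followed by a vote for $q$.
Candidates $q$ and $q'$ each have one leaf at $u$ and one at $z$, and $q'$ has $\sigma+2$ leaves at $v$.
The order begins $q\succ p$, and $k=7+3M/2$.
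\end{definition}

Candidate $A$ has one vote too many to stay with $v$.
Moving this vote displaces the next copy on its track, which displaces the next, and so on.
Each time the displacement returns to $v$, a pendant must be detached to make room.
The second track ensures that the budget allows no other way of stopping it.
Call a district \emph{small} if it contains no hub.

\begin{observation}\label{obs:double}
In a satisfying partition, the hubs lie in three different districts.
Each track candidate has at most one vote with $u$, at most one with $z$, and at most $\sigma$ with $v$.
At most $3M/2$ small districts contain votes for track candidates.
\end{observation}

\begin{proof}
Suppose $p$ wins $w$ small districts.
Each is a singleton on a weight branch and leaves a singleton for $q$.
If $p$ wins a district containing $u$ or $z$ but not $v$, then a leaf of $q$ at one of its hubs is also a singleton.
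To be ahead of $q$, candidate $p$ must therefore win the district of $v$.

If that district has $j$ other hubs, then it has at most $\sigma+j-w$ votes for $p$, while $q'$ has $\sigma+2+j$ leaves at its hubs.
So $q'$ wins at least $w+2$ singletons, and $p$ must win three districts with hubs.
This gives the bounds on the votes.
These three districts, two leaves of $q$ and two leaves of $q'$ use seven of the $k$ districts.
\end{proof}

\begin{theorem}\label{thm:double}
For each of the three families of double bundles, \ogm{} is W[1]-hard in its minors.
\end{theorem}

\begin{proof}
Suppose there is a multicolored clique.
Detach the $M$ vertex pendants and $M/2$ edge pendants that belong to it, the leaves of $q$ at $u$ and $z$, and two leaves of $q'$ at $v$.
On the tracks of clique vertices, put copy $r$ with $h_r$.
On all other tracks, put it with $h_{r-1}$.
Every track candidate now has at most one vote with each of $u$ and $z$.
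Each has at most $\sigma$ votes with $v$, because the candidates $c_3,c_7,c_{11}$ that send a track vote to $v$ are exactly those that lost a pendant vote.
So $p$ wins three districts and nobody else wins more than two.

Conversely, take a satisfying partition.
Say that copy $r$ of a track is \emph{pushed} if its first vertex is with $h_r$.
For both gadgets, the second vertex of a pushed copy is with $h_r$ or in a small district.
Observation~\ref{obs:double} now gives two rules.
\begin{enumerate}
\item[(a)] If $A$ has no vote in a small district, then copy 1 of one of its tracks is pushed. The same holds for $B$.
\item[(b)] Suppose copy $r$ is pushed and is not the last of its track. If the candidate on its second vertex has no track vote and no leaf of $v$ in a small district, then copy $r+1$ is pushed.
\end{enumerate}

Call a small district \emph{early} for a chain if it contains a vote for one of the chain's candidates $A,c_1,c_2,c_3$.
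Call it \emph{late} if it contains a vote for one of $B,e_1,e_2,e_3,c_{11}$.
Every chain has an early district, since otherwise (a) and (b) give some $c_3$ a total of $\sigma+1$ votes with $v$.
Likewise every chain has a late district, since otherwise some $c_{11}$ has $\sigma+1$ votes with $v$.

No district is both early and late, even for different chains.
A district is late for at most one chain.
It is early for at most two, and for two only if it is a whole edge pendant.
The budget of $3M/2$ is therefore tight.
There is exactly one late district per chain, the early districts are one edge pendant per pair of classes, and no other small district contains a vote for a track candidate.

Let $c_3(\gamma,x_\gamma)$ be the candidate of $\gamma$ on its edge pendant.
The push from $A$ must use the track of $x_\gamma$, as any other $c_3$ would exceed $\sigma$.
By (b), it continues through copy 8, and so a track vote for $c_7(\gamma,x_\gamma)$ is with $v$.
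This candidate must have a vote in a small district, which is necessarily late and so is the vertex pendant of $(\gamma,x_\gamma)$.
These $M$ pendants are then all the late districts.

Consequently the push continues through copy 11 and puts a vote for $c_{11}(\gamma,x_\gamma)$ with $z$.
Its other track vote must be with $v$, so its pendant vote is in a small district.
Applying this to $\gamma^+$ gives $x_{\gamma^+}=x_\gamma$.
Thus $x_{(i,j)}$ depends only on $i$, and the detached edge pendants show that these $t$ vertices form a clique.
\end{proof}

\section{Structure of Graphs with No Large Obstruction}
Connected graphs that exclude a star as a minor are subdivisions of graphs of bounded size~\cite{kw}.
In this section, we prove an analogous description for graphs that exclude the ten obstructions.

\begin{definition}\label{def:frame}
A \textbf{$b$-frame} of $G$ consists of a set $X$ of at most $b$ vertices, at most $b$ disjoint \emph{threads}, and a partition of all other vertices into \emph{pieces} of size at most $b$.
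A thread is a sequence of at least two distinct vertices, of which exactly the first and last are in $X$.
Two consecutive vertices form a \emph{step}.
No edge joins two different pieces, and every edge that avoids the pieces lies in $X$ or joins the ends of a step.

Each step $ww'$ has its own piece $Z$, possibly empty, called its \emph{bead}.
The neighbors of $Z$ lie in $\{w,w'\}$, and $G[Z\cup\{w,w'\}]$ is connected.
Every other piece is one of the following.
\begin{itemize}
\item A \emph{pendant} has exactly one neighbor and forms a connected set with it.
\item A \emph{single} is one vertex with at least two neighbors, all in $X$.
\item A \emph{double} is an edge with neighborhood $\{u,v\}\subseteq X$, where the pair $\{u,v\}$ is the same for all doubles.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:frame}
For every $\tau\geq 2$ there is a $b\geq2$ with the following property.
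Every connected graph with no obstruction of order $\tau$ as a minor has a $b$-frame, and one can be found in polynomial time.
If the graph also has no bundle of order $\tau$ of a two-vertex gadget as a minor, then the frame has no doubles.
\end{lemma}

\begin{proof}
Here ``bounded'' means bounded in terms of $\tau$. Let $s=\tau^\tau$.

\emph{Flowers.}
A \emph{flower} consists of a nonempty connected \emph{center} and disjoint connected $s$-vertex sets outside it, called \emph{petals}, each adjacent to the center.
Root a spanning tree of a petal at a neighbor of the center.
This tree has a $\tau$-vertex path starting at its root, or a vertex with $\tau$ children.
A flower with $2\tau$ petals would thus give the subdivided star or the tree of depth two as a minor.
So there is no such flower.

By exhaustive search over the petals, choose a flower with the most petals $B_1,\dots,B_m$ (possibly $m=0$), and subject to this with the largest center $R$.
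Let $B=\bigcup_i B_i$.
Then $R$ is a component of $G-B$.
Any other component $K$ is adjacent to some $B_i$.
It has fewer than $s$ vertices, since otherwise we could add $B_i$ to the center and take a new petal in $K$.
The maximality of $m$ also gives the following.
\begin{quote}
$(*)$ If $D'\subseteq R$ is nonempty, connected and adjacent to every petal, then every component of $G[R\setminus D']$ has fewer than $s$ vertices.
\end{quote}

\emph{A tree of shortest paths.}
Let $D_0$ consist of one vertex of $R$.
Let $P_i$ be a shortest path in $G[R]$ from $D_{i-1}$ to a neighbor of $B_i$, and let $D_i=D_{i-1}\cup V(P_i)$.
These paths form a tree on $D=D_m$.
Call the components of $G-B-D$ \emph{crumbs}; each has fewer than $s$ vertices.
Two vertices of $B\cup D$ are \emph{linked} if they are adjacent or have neighbors in a common crumb.
Linked vertices of $D$ are at distance at most $s$ in $G[R]$.

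Let $X_1$ consist of $B$, $D_0$, and the first $s+1$ vertices and the last vertex of each $P_i$.
By the choice of the paths, two linked vertices of $D\setminus X_1$ lie on the same $P_i$.

Each $x\in X_1$ is linked to a bounded number of vertices of each $P_i$.
For $x\in D$ there are at most $2s+1$, because $P_i$ is a shortest path.
Suppose $x\in B$ is linked to at least $(2\tau+1)(s+1)$ of them.
Choose $2\tau$ that are pairwise more than $s$ apart and are each followed by at least $s$ vertices of $P_i$.
Extend each by the next $s-1$ vertices of $P_i$, and by the crumb linking it to $x$ if one is needed.
These sets are disjoint, connected and adjacent to $x$.
They contain a flower with $2\tau$ petals, a contradiction.

Let $X$ initially consist of $X_1$ and all vertices of $D$ linked to $X_1$.
Then $D\setminus X$ is a union of a bounded number of maximal subpaths $Q$ of the $P_i$.
A vertex of $Q\subseteq P_i$ is linked only to vertices of $P_i$ within distance $s$.

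\emph{Joints.}
Call $w\in Q$ a \emph{joint} if no two vertices of $P_i$ on opposite sides of $w$ are linked.
Since $P_i$ is induced, any other vertex $y\in Q$ is bypassed by a crumb $Z$.
Applying $(*)$ to $(D\setminus\{y\})\cup Z$ shows that $y$ is adjacent to at most $s$ crumbs.

We claim that any consecutive vertices $y_0,\dots,y_{3s+1}$ of $Q$ include a joint.
Suppose not, and consider the graph induced by these vertices and their adjacent crumbs.
Each of $y_s,\dots,y_{2s+1}$ is bypassed within this graph.
So no single vertex meets all paths from $\{y_0,\dots,y_s\}$ to $\{y_{2s+1},\dots,y_{3s+1}\}$.
By Menger's theorem, there are two disjoint such paths that meet these sets only at their ends.
Each has at least $s$ inner vertices, because $P_i$ is a shortest path in $G[R]$.
In $D$, replace $y_{s+1},\dots,y_{2s}$ by the first path.
The interior of the second now contradicts $(*)$.

\emph{Threads.}
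If $Q$ has fewer than two joints, add it to $X$.
Otherwise let its joints form a thread, and add to $X$ the vertices of $Q$ that are not strictly between its first and last joint.
By the claim, $X$ stays bounded.

Call a step $ww'$ \emph{wide} if at least $\tau$ crumbs have neighborhood exactly $\{w,w'\}$.
A thread with $\tau$ wide steps gives the necklace as a minor, so there are boundedly many wide steps.
For each, add $w$, $w'$ and the part of $Q$ between them to $X$, and split the thread there.
Discard threads of one vertex.

The bead of a remaining step $ww'$ consists of the vertices of $Q$ strictly between $w$ and $w'$, the crumbs adjacent to those vertices, and the crumbs with neighborhood $\{w,w'\}$.
We have shown that its size is bounded.
Its neighbors lie in $\{w,w'\}$ because $w$ and $w'$ are joints.
For the same reason, a crumb outside the beads that has a neighbor outside $X$ is a pendant.

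\emph{The remaining crumbs.}
Group the crumbs that are neither pendants nor in beads by their size and neighborhood.
There are boundedly many groups, and we add to $X$ all groups with fewer than $9\tau$ members.
Suppose a remaining group has crumbs with at least three vertices, and fix two of its neighbors.
Contract each crumb to three vertices, and keep a spanning path and one edge to each of the two neighbors.
Some $\tau$ crumbs give the same gadget, and so a thick bundle, which is impossible.

Finally, suppose that two different pairs $\{u,v\}$ and $\{u',v'\}$ each lie in the neighborhood of a remaining group of two-vertex crumbs, possibly the same group.
Take a shortest path between the pairs, say from $u$ to $u'$, allowing $u=u'$.
It avoids $v$ and $v'$.
It meets at most two crumbs of each group, whose vertices are within distance two of $u$ or $u'$, respectively.
Contract the path, and assign $2\tau$ untouched crumbs to each pair, disjointly.
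For each pair, $\tau$ of them contain the same gadget.
This gives a double bundle, which is impossible.

Hence the remaining groups consist of singles and doubles.
A remaining group of doubles contains a bundle of order $\tau$, which proves the last statement.
\end{proof}

\section{Randomized FPT Algorithm w.r.t.\ $k$}
We now solve \ogm{} on graphs with a frame.
The main difficulty is that two choices interact.
Dividing the doubles between $u$ and $v$ is a matching problem, and each district that we detach from a piece changes this problem.
We first isolate the interaction.

Let $H$ be a graph with a set $U$ of \emph{required} vertices.
A \emph{move} deletes at most one vertex of $H$ and \emph{waives} at most $b$ vertices, which are then no longer required.

\begin{lemma}\label{lem:match}
Suppose we are given $H$, $U$ and $k$ lists of moves, where moves in different lists involve disjoint sets of vertices.
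There is a randomized FPT algorithm, with parameter $k+b$, that decides whether we can apply one move from each list so that some matching covers all remaining required vertices.
\end{lemma}

The proof uses random Tutte matrices~\cite{lovasz}, and follows Marx~\cite{marx} in treating the choice as a question of linear independence.
Eiben et al.~\cite{ekw} study related packing problems for delta-matroids, some of which are W[1]-hard.
What helps here is that a move deletes only one vertex.

\begin{proof}
Let $T$ be the Tutte matrix of $H$, the skew-symmetric matrix with a separate indeterminate for each edge.
A principal submatrix is nonsingular if and only if the corresponding induced subgraph has a perfect matching~\cite{tutte}.
A maximal independent set of rows of a skew-symmetric matrix indexes a nonsingular principal submatrix.
Hence a set of vertices can be covered by a matching exactly when its rows are independent.

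Regard deleted vertices as also waived.
If the chosen moves waive $W$ and delete $Z$, then the matching exists exactly when the rows $T_x$ for $x\in U\setminus W$, together with the unit vectors $e_z$ for $z\in Z$, are independent.
Substitute random elements of a large prime field for the indeterminates.
This creates no independence, and by the Schwartz--Zippel lemma it preserves a given one with probability at least $3/4$.

Let $U_0\subseteq U$ index a maximal independent set of rows, and extend these rows to a basis of the whole space by a set $F$.
Reject if $|U\setminus U_0|>k(b+1)$.
For each list, guess which vertices of $U\setminus U_0$ its move waives and whether it deletes a vertex, and discard the moves that disagree.
Let $A$ be the family of unwaived rows from $U\setminus U_0$ together with the vectors $e_z$.
Write the members of $A$ as columns in our basis.
The required independence holds if and only if some $|A|$ coordinates from $(W\cap U_0)\cup F$ give a nonsingular matrix.

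Guess how many of these coordinates each list supplies.
Replace each move by one copy for each tuple of that many vertices of $U_0$ that it waives.
For each remaining coordinate, add a list whose members are the elements of $F$.
For each unwaived row from $U\setminus U_0$, add a list with one member.
There are now $O(kb)$ lists, and each choice $\lambda$ of one member $\lambda_i$ per list defines a square matrix $M_\lambda$ of order $|A|=O(kb)$.
Each row and column is \emph{owned} by the list that determines it, and each list owns at most one column.

It remains to test whether the polynomial
\[
\sum_{\lambda}\det(M_\lambda)\prod_i \xi_{i,\lambda_i}
\]
in new variables $\xi$ is nonzero, which we do by evaluating it at a random point.
Expand the determinant and fix a permutation.
The summand is a product of the $\xi_{i,\lambda_i}$ and one entry per column.
That entry depends only on the choices in two lists, the owner of its column and the owner of its row.
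Draw an arc from the former to the latter.
All out-degrees are at most one, so each component has at most one cycle.
In each component, try every member of one list on the cycle, if there is a cycle, and sum over the remaining forest from its leaves.
This takes polynomial time per permutation.
\end{proof}

To count wins, we use color coding~\cite{ayz}.
Fix a coloring $\kappa:C\to\{0,\dots,k\}$ in which only $p$ has color $0$.
The \emph{profile} of a collection of districts records, for each color, how many are won by a candidate of that color.
We only consider profiles with total at most $k$.
Given a district-partition, a step $ww'$ with bead $Z$ is \emph{broken} unless some path from $w$ to $w'$ in $G[Z\cup\{w,w'\}]$ lies within one district.

\begin{lemma}\label{lem:unbroken}
For fixed $b\geq 2$, there is a randomized FPT algorithm that decides whether a graph with a given $b$-frame has a district-partition with a given profile and no broken step.
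If the frame has no doubles, then there is a deterministic FPT algorithm.
\end{lemma}

\begin{proof}
To \emph{guess} means to try all possibilities. There will be $f(k)\cdot|I|^{O(1)}$ combinations of guesses.

\emph{Large districts.}
Call a district \emph{large} if it meets $X$, and \emph{small} otherwise.
Each thread lies in one large district, so each small district lies in one piece.
Within a large district, the vertices of $X$ are joined by edges, threads, singles and doubles.
Fewer than $|X|$ singles and doubles suffice to make these connections in all districts together.
Guess them and add their vertices to $X$.

Next guess the partition of $X$ into large districts.
Check that the ends of each thread are in the same part, and that each part is connected by edges and threads.
Also guess the winner $c_d$ of each large district $d$ and its number of votes $s_d\geq1$.
We require that $c_d$ has exactly $s_d$ votes in $d$, and that every other candidate $c$ has at most $\capa(c,d)=s_d-[c\succ c_d]$.

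\emph{Carvings.}
A \emph{carving} of a piece is a family of disjoint nonempty connected subsets, its small districts, such that every uncarved vertex reaches a neighbor of the piece through uncarved vertices.
For a bead, we also require that its ends remain connected, directly or through its uncarved vertices.
The empty family is always a carving.

Give each vote a \emph{range} of large districts.
In $X$ or on a thread, this is its own district.
In a piece, it consists of the districts of the neighbors of the piece.
A double is a \emph{couple} if $u$ and $v$ are in different districts and one of the four possible edges from the double to $\{u,v\}$ is missing.
Votes outside couples are \emph{free}.

The partitions we seek arise exactly by carving each piece and assigning each uncarved vote to a district in its range, subject to one rule.
The rule is that an uncarved coupled vote is with its partner or is adjacent to the hub ($u$ or $v$) of its own district.
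We say that a collection of votes for one candidate \emph{fits} if the votes can be assigned within their ranges so as to meet that candidate's requirements, ignoring this rule.

\emph{Critical candidates.}
A candidate is \emph{critical} if it is one of the $c_d$ or if the collection of all its votes does not fit.
A critical candidate other than the $c_d$ must have a carved vote.
So we may assume that there are at most $|X|+kb$ critical candidates.

Consider a noncritical candidate with free votes $S$ and $N$ coupled votes.
For $W\subseteq S$, let $I(W)$ be the set of $y\in\{0,\dots,N\}$ such that $S\setminus W$ fits together with $y$ votes at $v$ and $N-y$ votes at $u$.
Then $\emptyset\neq I(\emptyset)\subseteq I(W)$.
For $m\in I(\emptyset)$ and $0\leq y\leq N$, we have the following.
\begin{quote}
$(\dagger)$ If $y\geq m$ and $S\setminus W$ fits together with $y$ votes at $v$, then $y\in I(W)$.
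If $y\leq m$ and $S\setminus W$ fits together with $N-y$ votes at $u$, then $y\in I(W)$.
\end{quote}
By Hall's theorem, it suffices to check that each set of districts has capacity for the votes whose ranges it contains.
In the first statement, this follows from the hypothesis for sets containing the district of $v$ but not that of $u$.
For all other sets it follows from $m\in I(\emptyset)$ and $y\geq m$.
The second statement is symmetric.

\emph{Couples in the matching graph.}
We now build $H$, using gadgets in the style of Tutte's reduction from factors to matchings~\cite{tutte2}.
Each couple $\{x,y\}$ gives a path $x,x^\circ,y^\circ,y$.
Its ends are required vertices called \emph{ports}.
The vertex $x^\circ$ is required unless the rule allows $x$ with $v$ and $y$ with $u$, and likewise for $y^\circ$.
Each port will also be attached to a \emph{selector} belonging to its candidate.
A port is \emph{on side $v$} if it is matched into its selector, and \emph{on side $u$} otherwise.
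The path permits exactly the assignments that the rule allows for an uncarved couple.

\emph{Moves.}
Each carving gives a move.
For a piece other than a couple, the move waives the carved votes of noncritical candidates, which will be vertices of $H$.
For a nonempty carving of a couple, call a vote \emph{pinned} if it is carved and its candidate is critical, or if it is uncarved and adjacent to only one hub.
The move fixes the side of each pinned vote and leaves both sides open to the others.
\begin{itemize}
\item If at most one vote is pinned, waive $x^\circ$ and $y^\circ$. Suppose $x$ is pinned. If it is uncarved and adjacent to $v$, delete $x^\circ$, which forces side $v$. Otherwise delete the port $x$, which forces side $u$.
\item If both are pinned, name them so that $x^\circ$ is required, and so that an uncarved vote is called $x$ if its hub is $u$ and $y$ if its hub is $v$. This is possible because $x^\circ$ is required whenever $x$ is not adjacent to $v$ or $y$ is not adjacent to $u$. Delete the port $x$. Then $x^\circ$ must be matched to $y^\circ$, so $x$ is on side $u$ and $y$ is on side $v$.
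\end{itemize}

Label the pieces at random with $1,\dots,k$.
List $i$ contains the empty move and the moves of all nonempty carvings of pieces with label $i$.
The \emph{signature} of a move records the profile of its small districts.
For each carved vote of a critical candidate, it also records the candidate and either the range (if the vote is free) or the forced side (if it is coupled).
The number of signatures is bounded in terms of $k$.
Guess a signature for each list so that the profiles, together with those of the large districts, sum to the target.
Discard the moves with other signatures.

\emph{Selectors.}
For a candidate $c$, let $y$ denote the number of its ports on side $v$.
If $c$ is critical, the signatures determine the set $J$ of values of $y$ for which its uncarved votes fit, with coupled votes placed according to their sides.
Up to a shift, $J$ is the set of integer values taken on one arc by the feasible flows of a network with integer bounds.
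So it is an interval $\{g,\dots,g'\}$, computable in polynomial time.
Abandon the guess if $J$ is empty.
The selector has $g'$ vertices adjacent to all ports of $c$, and $g$ of them are required.

If $c$ is noncritical, its selector has $\capa(c,d)$ \emph{slots} for each large district $d$.
Each free vote is a required vertex adjacent to the slots in its range.
To \emph{reserve} a slot is to make it required and remove its edges to free votes.
Toss a fair coin for $c$.
\begin{itemize}
\item On heads, let $m=\min I(\emptyset)$. Join the ports to the slots of the district of $v$, and reserve $m$ of these slots.
\item On tails, let $m=\max I(\emptyset)$. Give each port a new required neighbor, joined to the slots of the district of $u$, and reserve $N-m$ of these slots. The new vertex needs a slot exactly when its port is on side $u$.
\end{itemize}
Suppose the free votes in $W$ are waived.
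By $(\dagger)$, the selector permits exactly the values $y\in I(W)$ with $y\geq m$ on heads, and exactly those with $y\leq m$ on tails.
This completes $H$, and we apply Lemma~\ref{lem:match}.

\emph{Correctness.}
Suppose that moves and a matching exist.
Perform the corresponding carvings and assign uncarved coupled votes according to their sides.
This respects the rule.
The selectors guarantee that the uncarved free votes can be assigned as well.
Here we use that a noncritical candidate has only upper bounds, so removing its carved coupled votes does no harm.
We obtain a partition with no broken step and the target profile.

Conversely, fix such a partition and make the guesses that agree with it.
Its at most $k$ carved pieces get distinct labels with probability at least $k!/k^k$.
Choose their moves, and put each uncarved coupled vote on its true side.
The selectors of critical candidates are then satisfied.

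Consider a noncritical candidate with carved free votes $W$, with $j$ carved coupled votes, and with $y_0$ coupled votes in the district of $v$.
Its carved votes are not pinned, so we may choose any $y\in\{y_0,\dots,y_0+j\}$.
Choose the value nearest to some fixed $m\in I(\emptyset)$.
If $y>m$ then $y=y_0$, and if $y<m$ then $N-y$ is its true number of coupled votes with $u$.
In all cases, $(\dagger)$ gives $y\in I(W)$.
At least one outcome of the coin permits $y$.
If the candidate has no carved vote, then $y\in I(\emptyset)$ and both outcomes do.
So all coins are favorable with probability at least $2^{-kb}$, and repetition gives the desired success probability.

Finally, if there are no doubles, then there are no ports.
The matching then exists whenever every list and every set $J$ is nonempty, so neither the coins nor Lemma~\ref{lem:match} are needed.
The random labels can be replaced by a perfect hash family~\cite{ayz}.
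\end{proof}

\begin{theorem}\label{thm:alg}
Let $\G$ be a minor-closed class that omits a member of each obstruction family.
Then \ogm{} on $\G$ has a randomized FPT algorithm.
If $\G$ also omits a bundle of each two-vertex gadget, then it has a deterministic FPT algorithm.
\end{theorem}

\begin{proof}
Color the rivals of $p$ at random with $1,\dots,k$.
We accept if $G$ has a district-partition whose profile has total $k$ and is larger at color $0$ than at every other color.
Such a partition is satisfying.
Conversely, a satisfying partition has such a profile if the rivals that win a district get distinct colors.
This has probability at least $k!/k^k$, and a perfect hash family~\cite{ayz} makes it certain.
Profiles add over components, so it suffices to compute the attainable profiles of a connected graph in $\G$.

Within each family, smaller obstructions are minors of larger ones.
So $\G$ omits all obstructions of some order $\tau$, and Lemma~\ref{lem:frame} provides a $b$-frame.

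A \emph{cut} at a step $ww'$ with bead $Z$ splits $Z\cup\{w,w'\}$ into two connected sets, containing $w$ and $w'$ respectively, and deletes the edges between them.
The nonempty halves of $Z$ become pendants.
Every district-partition of a graph obtained by cuts is also one of $G$.
Conversely, suppose a district-partition breaks a step.
Divide $Z\cup\{w,w'\}$ into the components of its intersections with the districts.
Since $w$ and $w'$ are in different components, the components can be grouped into the two sides of a cut.
This cut deletes only edges between different districts.
Thus the district-partitions of $G$ are exactly those obtained by making some cuts and breaking no other step.

The part of the graph between two consecutive cuts on a thread has a $b$-frame.
There are $O(|V(G)|^2)$ such parts, and Lemma~\ref{lem:unbroken} computes their profiles.
A dynamic program along each thread then gives, for every choice of its first and last cut, the attainable profiles of the part between them.

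Now try every choice of first and last cut on each of the at most $b$ threads, allowing the two to coincide or the thread to be uncut.
After the parts between them are removed, the graph has a $3b$-frame, obtained by adding the new thread ends to $X$.
Apply Lemma~\ref{lem:unbroken} to it and add the profiles.
We make $f(k)\cdot|I|^{O(1)}$ calls, and repeat each often enough that all are correct with probability at least $1/2$.

Under the additional hypothesis, choose $\tau$ so that both bundles of order $\tau$ are omitted too.
Then no frame has doubles, and every call is deterministic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every tree of depth two and every subdivided star is a minor of a member of its obstruction family, and NP-hardness for $k=2$ implies W[1]-hardness.
So Theorems~\ref{thm:depth}, \ref{thm:star}, \ref{thm:neck}, \ref{thm:thick} and~\ref{thm:double} give the first statement.
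Theorem~\ref{thm:alg} gives the second.
\end{proof}

\begin{corollary}\label{cor:classes}
On a minor-closed class of forests, \ogm{} is FPT if the class omits some subdivided star and some tree of depth two, and is W[1]-hard otherwise.
In particular, it is FPT on caterpillars.
For each fixed $c$, it is also FPT on graphs with a vertex cover of size $c$ and on graphs with no $K_{1,c}$ minor.
\end{corollary}

\begin{proof}
Necklaces and bundles of order at least two contain cycles.
Forests of caterpillars form a minor-closed class that omits both acyclic obstructions of order three.
Every obstruction family, and each family of bundles of a two-vertex gadget, has unbounded matchings and unbounded star minors.
So the deterministic case of Theorem~\ref{thm:alg} applies to all the classes claimed to be FPT.
\end{proof}

\section{Conclusion}
With unit weights and a tie-breaking order, the two tree shapes of Fraser et al.~\cite{fls} account for all hardness in minor-closed classes of forests.
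Together with necklaces, thick bundles and double bundles, they account for all hardness in minor-closed classes of graphs, provided randomized algorithms are allowed.
Our algorithm is meant for classification: its exponent depends on the class and is large.

Several questions remain.
A deterministic version of Lemma~\ref{lem:match} is the main missing step toward a deterministic dichotomy.
For subdivided stars with a tie-breaking order we proved W[1]-hardness, and we do not know whether W[2]-hardness holds as it does in the model of~\cite{fls}.
Finally, our reductions choose the order, and several let $p$ win ties.
We have not classified the variants in which $p$ loses every tie or in which ties are left unbroken, and their boundaries may differ.

\end{document}
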